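# The Efficiency Bound for General Convex *M*-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest worst-case asymptotic variance of *M*-estimators whose dispersion function is convex in the parameter but need not be a function of the residual. The error density is known, has finite Fisher information, and is positive exactly on an interval. In the location model the bound is given by exponentially weighted dispersions. These can improve on the best convex function of the residual by an arbitrarily large factor, at all parameter values at once. In linear regression we consider nonnegative dispersions that are Fisher consistent given the regressors. If the regressors put no mass on any line through the origin, improvement by a fixed margin is confined to a parameter set of density zero. For models with an intercept, this condition on the regressors cannot be weakened.

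*AMS subject classification:* 62F12; 62J05; 62F35.

*Key words and phrases:* General *M*-estimation, convex dispersion, asymptotic efficiency, isotonic regression, linear model.

## 1. INTRODUCTION

Convexity makes an *M*-estimator easy to compute, rules out spurious local minima, and yields asymptotic normality under weak conditions. See Huber (1964), Haberman (1989), Niemiro (1992) and Bai, Rao and Wu (1992). In the usual formulation the dispersion is a convex function of the residual. Bai and Wu (1997) dropped the residual form and studied the minimizer of

$$\sum_{i=1}^n\rho_i(y_i,\beta). \tag{1.1}$$

In their convex theory, each $\rho_i$ is an arbitrary convex function of $\beta$ whose gradient has mean zero at the true parameter. They enlarged the class in order to cover more models. We ask whether the larger class contains better estimators for the classical models, and how good the best one is.

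For dispersions of residual form the answer is known. Let $f$ be the error density, $\ell=-f'/f$, and $I$ the Fisher information. Feng, Kao, Xu and Samworth (2024) proved that the smallest variance factor is $1/J_0$, where $J_0$ is the squared norm of the projection of $\ell$ on the nondecreasing functions in $L^2(f)$. They also showed that $J_0=I$ if and only if $f$ is log-concave. The recent barrier for convex estimation of Compton and Schramm (2026) likewise concerns the residual form. Dimitriadis, Fissler and Ziegel (2020) study a different loss of efficiency, that of *M*-estimators against estimating equations in semiparametric models.

The bound $1/J_0$ is not valid for (1.1). In the location model, take a convex function $\Phi$ and a real number $a$, and put

$$\rho(y,\beta)=e^{-ay}\Phi(y-\beta),\qquad \Phi'(u)=e^{au}\varphi(u). \tag{1.2}$$

We call (1.2) a *tilted dispersion*. Its derivative in $\beta$ is $-e^{-a\beta}\varphi(y-\beta)$, so the estimating equation is the usual one, $\sum\varphi(y_i-\beta)=0$. However, convexity now requires only that $e^{au}\varphi(u)$ be nondecreasing. Thus $\varphi$ may redescend on one side.

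The device (1.2) is not new. With quadratic $\Phi$ it is the loss that gives the Esscher premium (Heilmann, 1989), and weighted losses in general are treated by Gneiting (2011). Finocchiaro and Frongillo (2018) and Barczy and Páles (2024) make an estimating function monotone by multiplying it by a positive function of the parameter.

Our contribution is the exact bound for the whole class, with no equivariance assumed. For location, no convex dispersion has a smaller worst-case variance than the tilted ones can reach. The bound is $1/J$, where $J=\max_aJ_a$ and each $J_a$ is computed from a convex minorant. The ratio $J/J_0$ is unbounded, and $J=I$ for some familiar densities that are not log-concave. For regression with no repeated design direction the conclusion is the opposite. There the bound of Feng *et al.* extends, up to any fixed margin and outside a set of density zero, to all nonnegative convex dispersions that are Fisher consistent given the regressors.

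Throughout, $f$ is known and satisfies (A1) below, and the dispersion may depend on $f$ but is chosen before the data are seen. Regression dispersions that are Fisher consistent only on average over the regressors are not covered.

Section 2 treats the location model and Section 3 treats linear regression. Examples are collected in Section 4.

## 2. THE BOUND IN LOCATION MODELS

Let $y_i=\beta+\varepsilon_i$, where $\beta$ lies in an open interval $\Omega$ and the $\varepsilon_i$ are iid with density $f$. Write $f_\beta=f(\cdot-\beta)$. Two conditions will be used.

(A1) The density $f$ is absolutely continuous on $\mathbb R$, the set $U=\{f>0\}$ is an interval, and $I=\int_U\ell^2f<\infty$.

*Remark.* Let $H=L^2(f)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $\mathrm E\varphi$ for $\mathrm E\varphi(\varepsilon)$. Under (A1), $\mathrm E\ell=0$ and

$$s^{-1}\big(\sqrt{f_s}-\sqrt f\big)\to\tfrac12\ell\sqrt f\quad\text{in }L^2(du)\text{ as }s\to0. \tag{2.1}$$

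See Lehmann and Romano (2005, Section 12.2).

(A2) The function $\rho(y,\beta)$ is finite, Borel, and convex in $\beta\in\Omega$, with right derivative $\psi(y,\beta)$. For each $\beta\in\Omega$, we have $\mathrm E_\beta\psi^2(y,\gamma)<\infty$ for $\gamma$ near $\beta$, and

$$\mathrm E_\beta\psi(y,\gamma)=G(\beta)(\gamma-\beta)+o(|\gamma-\beta|),\qquad G(\beta)>0.$$

In particular, $\mathrm E_\beta\psi(y,\beta)=0$.

*Remark.* This is condition (1.4) of Bai and Wu (1997), with a second moment, imposed at each possible true value. It gives $\sqrt n(\hat\beta-\beta)\to N(0,V(\beta))$ in distribution (see also Niemiro, 1992), where

$$V(\beta)=Q(\beta)/G^2(\beta),\qquad Q(\beta)=\mathrm E_\beta\psi^2(y,\beta).$$

Put $\varphi_t(u)=-\psi(t+u,t)$. Then $\mathrm E\varphi_t=0$, $\|\varphi_t\|^2=Q(t)$, and $\varphi_t/G(t)$ is the influence function at $t$, written in terms of the residual. Convexity gives

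$$\varphi_{t+s}(u)\le\varphi_t(u+s),\qquad s\ge0. \tag{2.2}$$

For real $a$, define the closed convex cone

$$K_a=\{\varphi\in H:\ \mathrm E\varphi=0,\ e^{au}\varphi(u)\text{ is nondecreasing on }U\},$$

where functions equal almost everywhere are identified. Let $\ell_a$ be the projection of $\ell$ on $K_a$, and set

$$J_a=\|\ell_a\|^2=\max_{\varphi\in K_a}\big(2\langle\varphi,\ell\rangle-\|\varphi\|^2\big)=\max_{\varphi\in K_a,\ \|\varphi\|\le1}\langle\varphi,\ell\rangle_+^2,\qquad J=\sup_aJ_a. \tag{2.3}$$

Then $0<J_0\le J\le I$. The first inequality follows by taking for $\varphi$ the sign function centered at the median.

The first theorem says that a convex requirement on the influence function, if it can be met on arbitrarily long intervals, can be met in one of the cones $K_a$.

**THEOREM 2.1.** *Assume* (A1). *Let $S$ be a closed, bounded, convex subset of $\{\varphi\in H:\mathrm E\varphi=0,\ \langle\varphi,\ell\rangle=1\}$. Suppose that, for every $L$, some dispersion satisfies* (A2) *on an interval of length $L$ and has $\varphi_t/G(t)\in S$ for almost all $t$ in that interval. Then $S\cap K_a\ne\emptyset$ for some $a$.*

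The proof averages over translations, as in the Hunt–Stein theorem (Lehmann and Romano, 2005, Chapter 8). Since an estimator does not determine the scale of its dispersion, the average produces an invariant ray rather than an invariant point; compare Furstenberg (1965). We first control the growth of the scale.

**LEMMA 2.1.** *There are $s_0>0$ and $C<\infty$, depending only on $f$ and $S$, with the following property. If $\varphi,\tilde\varphi\in S$, $\kappa>0$, $0<s\le s_0$, and $\kappa\tilde\varphi(u)\le\varphi(u+s)$ almost everywhere on $U\cap(U-s)$, then $C^{-1}\le\kappa\le C$.*

*Proof.* Let $B=\sup_S\|\varphi\|$ and choose $c$ with $\|\ell1_{\{|\ell|>c\}}\|\le1/(2B)$. For $\varphi\in S$ we have $1=\langle\varphi,\ell\rangle\le c\,\mathrm E|\varphi|+1/2$, so

$$\mathrm E\varphi_+=\mathrm E\varphi_-\ge1/(4c).$$

Choose a compact interval $D\subset U$ with $B\,P(\varepsilon\notin D)^{1/2}\le1/(8c)$, and $s_0$ with $D_1=D+[-s_0,s_0]\subset U$. On $D_1$ the density is bounded above and away from zero. Hence there are positive constants $c_1,c_2$ such that

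$$\int_D\varphi_\pm\,du\ge c_1,\qquad\int_{D_1}|\varphi|\,du\le c_2\qquad(\varphi\in S).$$

Integrating $\kappa\tilde\varphi_+(u)\le\varphi_+(u+s)$ over $D$ gives $\kappa c_1\le c_2$. Integrating $\varphi_-(u+s)\le\kappa\tilde\varphi_-(u)$ over $D-s$ gives $c_1\le\kappa c_2$. ∎

*Proof of Theorem 2.1.* After a translation, we have for each $n$ a dispersion on $(-2n,2n)$ with $\varphi_t/G(t)\in S$ on a set $\Omega_n$ of full measure. The dependence of $\varphi_t$ and $G$ on $n$ is suppressed. Apply (2.2) and Lemma 2.1 along a chain of points of $\Omega_n$ with gaps at most $s_0$. This gives a constant $M>0$, independent of $n$, with

$$|\log G(t)-\log G(t')|\le M(1+|t-t'|),\qquad t,t'\in\Omega_n. \tag{2.4}$$

Choose $t_n\in\Omega_n$ at which $\log G(t)-2Mt^2/n$ is within $1$ of its supremum over $\Omega_n$. Comparison with a point of $\Omega_n\cap(0,1)$, using (2.4), shows that $|t_n|\le n$ for large $n$. Put $a_n=-4Mt_n/n$, so that $|a_n|\le4M$. By the choice of $t_n$,

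$$e^{a_n\tau}G(t_n+\tau)\le e^{1+2M}G(t_n)\quad\text{for almost all }|\tau|\le\sqrt n. \tag{2.5}$$

Define

$$w_n(\tau)=\exp(a_n\tau-n^{-1/4}|\tau|)\,1_{\{|\tau|\le\sqrt n/2\}},\qquad Z_n=\int w_n(\tau)G(t_n+\tau)\,d\tau .$$

By (2.4), applied for $|\tau|\le1$, the ratio $Z_n/G(t_n)$ is bounded away from zero.

Fix $s>0$. Where both $\tau$ and $\tau-s$ lie in the support of $w_n$,

$$|w_n(\tau-s)-e^{-a_ns}w_n(\tau)|=O(n^{-1/4})\,w_n(\tau).$$

There remain two intervals of length $s$. On these, by (2.5), the same difference multiplied by $G(t_n+\tau)$ is $O(\exp(-n^{1/4}/2))\,G(t_n)$. Therefore

$$Z_n^{-1}\int|w_n(\tau-s)-e^{-a_ns}w_n(\tau)|\,G(t_n+\tau)\,d\tau\to0. \tag{2.6}$$

The function $\bar\varphi_n=Z_n^{-1}\int w_n(\tau)\varphi_{t_n+\tau}\,d\tau$ is an average of elements of $S$, so it belongs to $S$. Multiply (2.2), with $t=t_n+\tau$, by $w_n(\tau)/Z_n$ and integrate. By (2.6) and the boundedness of $S$,

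$$e^{-a_ns}\bar\varphi_n(u)+\xi_n(u)\le\bar\varphi_n(u+s)\quad\text{a.e. on }U\cap(U-s),\qquad\|\xi_n\|\to0.$$

Along a subsequence, which does not depend on $s$, we have $a_n\to a$ and $\bar\varphi_n\to\varphi\in S$ weakly. Testing against bounded nonnegative functions with compact support in $U\cap(U-s)$, we obtain

$$e^{-as}\varphi(u)\le\varphi(u+s)\quad\text{a.e. on }U\cap(U-s),\text{ for every }s>0. \tag{2.7}$$

Thus $e^{au}\varphi(u)$ has a nonnegative distributional derivative on $U$, and $\varphi\in K_a$. ∎

Call $\varphi\in K_a$ *regular* if it has an extension to $\mathbb R$ such that $e^{au}\varphi(u)$ is finite and nondecreasing and $\varphi(\cdot+s)\in H$ for all $s$ near zero.

**THEOREM 2.2.** *Assume* (A1), *and let $\rho$ range over the dispersions satisfying* (A2).

(i) *For each $v<1/J$ there is a finite $L=L(f,v)$ such that, for every $\rho$, each subinterval of $\Omega$ of length $L$ contains a set of positive measure on which $V>v$.*

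(ii) *There is an $a$ with $J_a=J$. If $\Omega=\mathbb R$, then*

$$\inf_\rho\ \sup_\beta V(\beta)=1/J. \tag{2.8}$$

*The infimum is approached by nonnegative tilted dispersions with this $a$, whose variance does not depend on $\beta$. It is attained if $\ell_a$ is regular.*

(iii) *If $\Omega=U=\mathbb R$ and $\sup_{y,\beta}|\psi(y,\beta)|/G(\beta)<\infty$, then $\sup_\beta V(\beta)\ge1/J_0$.*

The next lemma identifies $G$ and supplies the estimators.

**LEMMA 2.2.** *Assume* (A1).

(i) *Under* (A2), *even if $G$ is allowed to vanish, $G(t)=\langle\varphi_t,\ell\rangle$ for all but countably many $t$.*

(ii) *If $K_a\ne\{0\}$, then $e^{-au}\in H$. If $U=\mathbb R$ and $a\ne0$, every nonzero element of $K_a$ is unbounded.*

(iii) *The regular elements are dense in $K_a$. If $\varphi\in K_a$ is regular and $\langle\varphi,\ell\rangle>0$, then* (1.2) *can be chosen nonnegative and satisfies* (A2) *on $\mathbb R$, with $G(\beta)=e^{-a\beta}\langle\varphi,\ell\rangle$ and $Q(\beta)=e^{-2a\beta}\|\varphi\|^2$.*

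*Proof.* Suppose that $t_k\to t$, $t_k\ne t$, $\chi_k\to\chi$ almost everywhere on $t+U$, and $\int\chi_k^2(f_{t_k}+f_t)$ is bounded. Then $\chi_k(\sqrt{f_{t_k}}+\sqrt{f_t})$ is bounded in $L^2(dy)$ and converges weakly on $t+U$ to $2\chi\sqrt{f_t}$. The limit in (2.1) vanishes outside $U$, so

$$\frac1{t_k-t}\int\chi_k(f_{t_k}-f_t)\,dy\to\langle\chi(t+\cdot),\ell\rangle. \tag{2.9}$$

(i) Each set $\{t:Q(t)\le j\}$, $j=1,2,\dots$, has at most countably many isolated points. Hence, for all but countably many $t$, there are $t_k\to t$ with $t_k\ne t$ and $Q(t_k)$ bounded. Take $\chi_k=\psi(\cdot,t_k)$ and $\chi=\psi(\cdot,t)$. By monotonicity and (A2), $\mathrm E_t\chi_k^2$ is bounded for large $k$, and $\mathrm E_t|\chi_k-\chi|=|\mathrm E_t\chi_k|\to0$. Thus (2.9) applies along a subsequence. Its left side tends to $-G(t)$ and its right side is $-\langle\varphi_t,\ell\rangle$.

(ii) A nonzero $\varphi\in K_a$ takes both signs. If $a>0$, it follows that $\varphi(u)\le-ce^{-au}$, with $c>0$, to the left of some point of $U$. If $a<0$, then $\varphi(u)\ge ce^{-au}$ to the right of some point. Both assertions follow.

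(iii) Let $0\ne\varphi\in K_a$. Truncate $e^{au}\varphi(u)$ at $\pm k$, and extend the result to a bounded nondecreasing function $m_k$ on $\mathbb R$. By dominated convergence, $e^{-au}m_k\to\varphi$ in $H$. By (ii), there are constants $c_k\to0$ such that the functions $e^{-au}(m_k-c_k)$ have mean zero. These functions are regular and converge to $\varphi$.

Now let $\varphi$ be regular. By monotonicity, $\|\varphi(\cdot+s)\|$ is bounded for $s$ near zero. Taking $\chi_k=\varphi$ and $t=0$ in (2.9) gives $\mathrm E\varphi(\varepsilon+s)=s\langle\varphi,\ell\rangle+o(s)$. For (1.2) we have $\psi(y,\gamma)=-e^{-a\gamma}\varphi(y-\gamma)$ for almost all $y$, so (A2) and the two formulas follow. Finally, $\Phi'$ takes both signs, so $\Phi$ is bounded below and may be taken nonnegative. ∎

*Proof of Theorem 2.2.* Let

$$S_v=\{\varphi:\mathrm E\varphi=0,\ \langle\varphi,\ell\rangle=1,\ \|\varphi\|^2\le v\}.$$

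By Lemma 2.2(i), $V(t)\le v$ implies $\varphi_t/G(t)\in S_v$, apart from countably many $t$. By (2.3), $S_v$ meets no $K_a$ when $v<1/J$. Theorem 2.1 now gives (i).

For (iii), intersect $S_v$ with $\{|\varphi|\le c\}$, where $c$ bounds the influence functions. By Lemma 2.2(ii), this set can meet $K_a$ only for $a=0$. It does not meet $K_0$ when $v<1/J_0$, so Theorem 2.1 applies again.

For (ii), choose $a_n$ with $J_{a_n}\to J$ and $J_{a_n}\ge J/2$. The functions $\ell_{a_n}/J_{a_n}$ lie in $S_{2/J}$ and satisfy (2.7) with $a=a_n$. Lemma 2.1, with $s=s_0$ and $\kappa=e^{-a_ns_0}$, shows that $a_n$ is bounded. Along a subsequence, $a_n\to a$ and the functions converge weakly. The limit satisfies (2.7) and belongs to $S_{1/J}$. Hence $J_a=J$. Lemma 2.2(iii), applied to regular approximations of $\ell_a$, gives the upper bound in (2.8), and (i) gives the lower bound. ∎

It remains to compute $J$ and to compare it with $J_0$ and $I$.

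**THEOREM 2.3.** *Assume* (A1).

(i) *If $\mathrm Ee^{-2a\varepsilon}=\infty$, then $J_a=0$. In particular, $J=J_0$ if $\mathrm Ee^{a\varepsilon}=\infty$ for all $a\ne0$.*

(ii) *Suppose $\mathrm Ee^{-2a\varepsilon}<\infty$. For real $\kappa$, let $C_\kappa$ be the greatest convex minorant of the curve*

$$u\mapsto\left(\int_{-\infty}^ue^{-2az}f(z)\,dz,\ \int_{-\infty}^ue^{-az}(\ell(z)-\kappa)f(z)\,dz\right).$$

*Then $J_a=\min_\kappa\int(C_\kappa')^2$. For $a=0$ the minimum occurs at $\kappa=0$.*

(iii) *$J=I$ if and only if $e^{au}\ell(u)$ is nondecreasing on $U$ for some $a$.*

(iv) *Suppose that $\mathrm E[(1+\ell_0^2(\varepsilon))e^{\delta|\varepsilon|}]<\infty$ for some $\delta>0$, and that $\mathrm E[\varepsilon\,\ell_0(\varepsilon)(\ell_0(\varepsilon)-\ell(\varepsilon))]\ne0$. Then $J>J_0$.*

*Remark.* The case $a=0$ of (ii) is the formula of Feng *et al.* (2024).

*Proof.* Part (i) follows from Lemma 2.2(ii). Part (iii) holds because $J$ is attained, and $J_a=I$ exactly when $\ell\in K_a$.

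For (ii), let $M_a$ be the cone obtained from $K_a$ by dropping the condition $\mathrm E\varphi=0$. Let $p_\kappa$ be the projection of $\ell-\kappa$ on $M_a$, and put

$$D(\kappa)=\|p_\kappa\|^2=\max_{\varphi\in M_a}\big(2\langle\varphi,\ell-\kappa\rangle-\|\varphi\|^2\big)\ge J_a.$$

Since $\pm e^{-au}\in M_a$, we have $D(\kappa)\to\infty$ as $|\kappa|\to\infty$. The squared norm of the projection on a closed convex cone has gradient equal to twice the projection, so $D'(\kappa)=-2\mathrm Ep_\kappa$. At a minimizer, therefore, $p_\kappa\in K_a$ and

$$D(\kappa)=2\langle p_\kappa,\ell\rangle-\|p_\kappa\|^2\le J_a.$$

When $a=0$ the cone contains all constants, so $\mathrm Ep_0=\mathrm E\ell=0$ and $\kappa=0$ is a minimizer.

Finally, $e^{au}p_\kappa$ is the isotonic regression of $e^{au}(\ell-\kappa)$ with weight $e^{-2au}f$. Such a regression is the slope of the greatest convex minorant of the cumulative diagram (Barlow *et al.*, 1972; Feng *et al.*, 2024). This proves (ii).

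For (iv) and small $|a|$, choose $c_a$ so that $\chi_a=e^{-au}(\ell_0-c_a)$ has mean zero. Then $\chi_a\in K_a$, and the moment condition makes $a\mapsto\chi_a$ differentiable in $H$ at zero. Its derivative is $-u\ell_0$ plus a constant. Hence $2\langle\chi_a,\ell\rangle-\|\chi_a\|^2$ equals $J_0$ at $a=0$ and has derivative $2\langle u\ell_0,\ell_0-\ell\rangle\ne0$ there. ∎

## 3. THE BOUND IN LINEAR REGRESSION

Now let $(\mathbf x_i,y_i)$ be iid, with $y_i=\mathbf x_i'\boldsymbol\beta+\varepsilon_i$ and $\boldsymbol\beta\in\mathbb R^p$. A tilted dispersion gives the $i$th observation the weight $e^{-a\mathbf x_i'\boldsymbol\beta}$, which no longer cancels from the estimating equation. The question is whether some other dispersion preserves the gain. Our conditions are as follows.

(B1) The error satisfies (A1) and is independent of $\mathbf x$. Also $\mathbf x\ne0$, and $\Sigma=\mathrm E\mathbf x\mathbf x'$ is finite and positive definite.

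(B2) The function $\rho(\mathbf x,y,\boldsymbol\beta)$ is finite, nonnegative, Borel, and convex in $\boldsymbol\beta\in\mathbb R^p$, with a Borel selection $\boldsymbol\psi$ of subgradients. For each $\mathbf x$ and $\boldsymbol\beta$, the vector $\boldsymbol\psi(\mathbf x,y,\boldsymbol\gamma)$ has a finite conditional second moment for $\boldsymbol\gamma$ near $\boldsymbol\beta$, and

$$\mathrm E_{\boldsymbol\beta}[\boldsymbol\psi(\mathbf x,y,\boldsymbol\gamma)\mid\mathbf x]=G(\mathbf x,\boldsymbol\beta)(\boldsymbol\gamma-\boldsymbol\beta)+o(|\boldsymbol\gamma-\boldsymbol\beta|).$$

The matrices $G(\boldsymbol\beta)=\mathrm EG(\mathbf x,\boldsymbol\beta)$ and $Q(\boldsymbol\beta)=\mathrm E_{\boldsymbol\beta}[\boldsymbol\psi\boldsymbol\psi'(\mathbf x,y,\boldsymbol\beta)]$ are finite, and $G(\boldsymbol\beta)$ is positive definite.

*Remark.* Given the design, the displayed expansion is condition (1.4) of Bai and Wu (1997) for each $\rho_i=\rho(\mathbf x_i,\cdot,\cdot)$. Our results concern $V=G^{-1}QG^{-1}$, the covariance matrix in their limit theorem.

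**THEOREM 3.1.** *Assume* (B1), *and suppose that the law of $\mathbf x$ gives probability zero to every line through the origin. Let $0<v<1/J_0$. Then the proportion of the ball $B_R=\{|\boldsymbol\beta|\le R\}$ on which the matrix inequality*

$$V(\boldsymbol\beta)\ge v\Sigma^{-1} \tag{3.1}$$

*fails tends to zero as $R\to\infty$, uniformly over all $\rho$ satisfying* (B2). *Consequently, for every vector $\mathbf c$,*

$$\inf_\rho\ \sup_{\boldsymbol\beta}\ \mathbf c'V(\boldsymbol\beta)\mathbf c=\mathbf c'\Sigma^{-1}\mathbf c/J_0. \tag{3.2}$$

Two lemmas prepare the proof. The first reduces each observation to a location problem.

**LEMMA 3.1.** *Assume* (B1) *and* (B2). *Fix $\mathbf x$ and put $\rho^{\mathbf x}(y,t)=\rho(\mathbf x,y,t\mathbf x/|\mathbf x|^2)$. For almost all $y$, we have $\rho(\mathbf x,y,\boldsymbol\beta)=\rho^{\mathbf x}(y,\mathbf x'\boldsymbol\beta)$ for all $\boldsymbol\beta$. The dispersion $\rho^{\mathbf x}$ satisfies* (A2) *on $\mathbb R$, with Borel functions $g(\mathbf x,t)\ge0$ and $q(\mathbf x,t)$ in place of $G(t)>0$ and $Q(t)$. Moreover,*

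$$G(\boldsymbol\beta)=\mathrm E[g(\mathbf x,\mathbf x'\boldsymbol\beta)\mathbf x\mathbf x'],\qquad Q(\boldsymbol\beta)=\mathrm E[q(\mathbf x,\mathbf x'\boldsymbol\beta)\mathbf x\mathbf x']. \tag{3.3}$$

*Proof.* We omit the arguments $\mathbf x$ and $y$. If $\mathbf x'\boldsymbol\beta=\mathbf x'\boldsymbol\gamma=t$, then both $\boldsymbol\psi(\boldsymbol\beta)$ and $\boldsymbol\psi(\boldsymbol\gamma)$ have mean zero under $f_t$. By convexity,

$$0\le\rho(\boldsymbol\gamma)-\rho(\boldsymbol\beta)-\boldsymbol\psi(\boldsymbol\beta)'(\boldsymbol\gamma-\boldsymbol\beta)\le(\boldsymbol\psi(\boldsymbol\gamma)-\boldsymbol\psi(\boldsymbol\beta))'(\boldsymbol\gamma-\boldsymbol\beta),$$

so the middle term vanishes almost surely. Let $\boldsymbol\gamma$ run through a countable dense subset of the hyperplane $\mathbf x'\boldsymbol\gamma=t$. It follows that, for almost all $y\in t+U$, the function $\rho$ is affine on this hyperplane. Being nonnegative, it is constant there.

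A finite convex function that is constant on a line is bounded above, and hence constant, on each parallel line. Taking all rational $t$ proves the first assertion.

Thus $\boldsymbol\psi(\boldsymbol\gamma)=\xi(\boldsymbol\gamma)\mathbf x$, where $\xi(\boldsymbol\gamma)$ is a subgradient of $\rho^{\mathbf x}$ at $\mathbf x'\boldsymbol\gamma$. With $t=\mathbf x'\boldsymbol\beta$, the right derivative $\psi^{\mathbf x}$ satisfies

$$\xi(\boldsymbol\beta+s\mathbf x/|\mathbf x|^2)\le\psi^{\mathbf x}(t+s)\le\xi(\boldsymbol\beta+s_1\mathbf x/|\mathbf x|^2),\qquad s<s_1.$$

Taking $s_1$ close to $s$ transfers the moment condition and the expansion in (B2) to $\psi^{\mathbf x}$. It also shows that $\psi^{\mathbf x}(t)=\xi(\boldsymbol\beta)$ almost surely under $f_t$. Conversely, $\xi(\boldsymbol\gamma)$ lies between the left and right derivatives of $\rho^{\mathbf x}$ at $\mathbf x'\boldsymbol\gamma$, so $G(\mathbf x,\boldsymbol\beta)=g(\mathbf x,t)\mathbf x\mathbf x'$. This proves (3.3). The functions $q$ and $g$ are obtained from Borel functions by integrals and sequential limits, so they are Borel. ∎

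The inequality $g^2\le J_0q$ may fail at every $t$, as Section 2 shows. The second lemma recovers it on average for weights that are nearly invariant under shifts. Below, $C$ denotes constants that do not depend on $n$.

**LEMMA 3.2.** *Let $g_n,q_n$ arise from dispersions $\rho_n$ as in Lemma* 3.1. *Let $\mu_n$ be measures on the pairs $(\mathbf x,t)$, absolutely continuous with respect to the product of the law of $\mathbf x$ and Lebesgue measure, with $\sup_n\int(1+q_n)\,d\mu_n<\infty$. Suppose that, for each $s$, the total variation distance between $\mu_n$ and its image under $t\mapsto t+s$ tends to zero. Then*

$$\limsup_n\int\big(g_n-\sqrt{J_0q_n}\big)\,d\mu_n\le0.$$

*Proof.* An element $\varphi\in H$ is nondecreasing if and only if $\langle\varphi,h'/f\rangle\le0$ for all nonnegative $h\in C_c^\infty(U)$. By the bipolar theorem, these functions $h'/f$ are dense in the polar of the cone $M_0$ of nondecreasing functions. The distance from $\ell$ to that polar cone is the norm of its projection on $M_0$, namely $\sqrt{J_0}$. Given $\delta>0$, we may therefore fix such an $h$ with $\|\ell-h'/f\|\le\sqrt{J_0}+\delta$.

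Suppress $n$ and $\mathbf x$, let $\varphi_t$ correspond to $\rho_n^{\mathbf x}$, and put

$$m(t)=\int\varphi_th\,du,\qquad r(t)=\int\varphi_th'\,du.$$

By Lemma 2.2(i), $g\le(\sqrt{J_0}+\delta)\sqrt q+r$ almost everywhere. Since $\delta$ is arbitrary, it suffices to prove that $\limsup\int r\,d\mu_n\le0$.

Choose $s_0>0$ with $\operatorname{supp}h+[-2s_0,2s_0]\subset U$, and let $D=\operatorname{supp}h+[-s_0,s_0]$. For $0\le s\le s_0$, (2.2) gives

$$\varphi_{t+s_0}(u-s_0+s)\le\varphi_{t+s}(u)\le\varphi_t(u+s).$$

Hence

$$|r(t+s)|+|m(t+s)|+\int_D|\varphi_{t+s}|\,du\le C\max\big\{\sqrt{q(t)},\sqrt{q(t+s_0)}\big\}. \tag{3.4}$$

Again by (2.2), uniformly for $\tau\in[t,t+s_0]$ as $s\downarrow0$,

$$m(\tau+s)\le\int\varphi_\tau(u)h(u-s)\,du=m(\tau)-s\,r(\tau)+O(s^2).$$

Integrate in $\tau$, divide by $s$, and apply Lebesgue's differentiation theorem. For almost all $t$,

$$\int_0^{s_0}r(t+s)\,ds\le m(t)-m(t+s_0). \tag{3.5}$$

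Let $[\,\cdot\,]_T$ denote truncation at $\pm T$, and let $F$ be the set on which the right side of (3.4) exceeds $T$. Markov's inequality and the shift condition give $\mu_n(F)\le C/T^2+o(1)$. By (3.4) and (3.5), almost everywhere,

$$\int_0^{s_0}[r(t+s)]_T\,ds\le[m(t)]_T-[m(t+s_0)]_T+(s_0+2)T\,1_F.$$

Integrate with respect to $\mu_n$. By the shift condition, the two terms in $m$ cancel up to $o(1)$. By the same condition and dominated convergence in $s$, the left side is $s_0\int[r]_T\,d\mu_n+o(1)$. Thus $\limsup\int[r]_T\,d\mu_n\le C/T$.

Finally, $|r-[r]_T|\le r^2/T\le Cq/T$. Letting $T\to\infty$ completes the proof. ∎

*Proof of Theorem 3.1.* Take any dispersions $\rho_n$ and radii $R_n\to\infty$. Let $\boldsymbol\beta$ be uniform on $B_{R_n}$ and independent of $\mathbf x$, and let $S_n$ be the event that (3.1) fails. We must show that $P(S_n)\to0$.

On $S_n$ choose $\mathbf c=\mathbf c(\boldsymbol\beta)$ with $\mathbf c'\Sigma^{-1}\mathbf c=1$ and $\mathbf c'V\mathbf c<v$. Choosing from a countable dense set makes $\mathbf c$ measurable. Put $\mathbf b=\Sigma^{-1}\mathbf c$ and $\mathbf d=G^{-1}\mathbf c$, and evaluate $g=g_n$ and $q=q_n$ at $(\mathbf x,\mathbf x'\boldsymbol\beta)$. By (3.3), on $S_n$,

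$$\mathrm E_{\mathbf x}(\mathbf b'\mathbf x)^2=1,\qquad\mathrm E_{\mathbf x}[(\mathbf b'\mathbf x)(\mathbf d'\mathbf x)g]=1,\qquad\mathrm E_{\mathbf x}[(\mathbf d'\mathbf x)^2q]<v. \tag{3.6}$$

Define

$$Y_n=1_{S_n}\,|\mathbf b'\mathbf x|\,|\mathbf d'\mathbf x|\,\big(g-\sqrt{J_0q}\big).$$

The Cauchy–Schwarz inequality gives $\mathrm EY_n\ge(1-\sqrt{J_0v})P(S_n)$. It is therefore enough to prove

$$\limsup_n\mathrm EY_n\le0. \tag{3.7}$$

*Step 1. Reduction to one subspace.* By Lemma 2.2(i), $g\le\sqrt{Iq}$ almost surely. Since $\mathbf b$ is bounded, (3.6) gives

$$\mathrm E|Y_n|1_F\le C(\mathrm E|\mathbf x|^21_F)^{1/2}$$

for every event $F$. Thus events of small probability contribute little, uniformly in $n$.

If a finite measure charges no subspace of dimension less than $j$, then distinct subspaces of dimension $j$ overlap in null sets, and at most countably many of them are charged. Remove these subspaces successively for $j=2,\dots,p$. This splits the law of $\mathbf x$ into countably many pieces, each carried by a subspace and charging no proper subspace of it.

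Consequently it suffices to prove (3.7) for $Y_n1_{\{\mathbf x\in X\}}$, where $X$ is a bounded Borel subset of a subspace $W$, and $P(\mathbf x\in X\cap W_1)=0$ for every proper subspace $W_1$ of $W$. By compactness of the unit sphere,

$$\theta(\delta)=\sup_{\mathbf z\in W,\ |\mathbf z|=1}P(\mathbf x\in X,\ |\mathbf z'\mathbf x|\le\delta)\to0\qquad(\delta\to0).$$

From now on, expectations involving $Y_n$ are restricted to $\mathbf x\in X$. Replace $\mathbf d$ by its projection on $W$, which leaves $\mathbf d'\mathbf x$ unchanged. The event $\mathbf d=0$ contributes nothing. Divide the rest of $S_n$ into the levels

$$S_{n,k}=S_n\cap\{e^k\le|\mathbf d|<e^{k+1}\},\qquad k\in\mathbb Z.$$

Given $\eta>0$, call a level *light* if its probability is less than $\eta$, and *heavy* otherwise.

*Step 2. Light levels.* Let $A$ be their union, and put $\lambda=|\mathbf d'\mathbf x|g$. On $S_n\cap\{\mathbf x\in X\}$ we have $Y_n\le C\lambda$, and the integral of $\lambda^2$ over this event is at most $Iv$. The three events

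$$\lambda<\delta,\qquad\lambda>1/\delta,\qquad|\mathbf d'\mathbf x|\le\delta|\mathbf d|$$

therefore contribute at most $C(\delta+\sqrt{\theta(\delta)})$. Outside them, $\delta/C\le|\mathbf d|g\le\delta^{-2}$. Hence, for some $N=N(\delta)$,

$$|k+\log g(\mathbf x,\mathbf x'\boldsymbol\beta)|\le N, \tag{3.8}$$

where $k$ is the level of $\boldsymbol\beta$. Let $\pi_n$ be the probability that $A$ and (3.8) both occur. The remaining contribution is at most $C\sqrt{\pi_n}$.

Let $\tilde{\mathbf x}$ be an independent copy of $\mathbf x$. By Jensen's inequality, $\pi_n^2$ is at most the probability that $A$ occurs and (3.8) holds for both $\mathbf x$ and $\tilde{\mathbf x}$. Condition on these two vectors. The sine $\alpha$ of the angle between them is almost surely positive, by the hypothesis on lines.

Let $u_k$ be the proportion of $\tau\in[-R_n,R_n]$ for which $|k+\log g(\mathbf x,|\mathbf x|\tau)|\le N$, and define $\tilde u_k$ similarly. Each of these sequences has sum at most $2N+1$. The pair $(\mathbf x'\boldsymbol\beta/|\mathbf x|,\ \tilde{\mathbf x}'\boldsymbol\beta/|\tilde{\mathbf x}|)$ has density at most $C/(\alpha R_n^2)$. The conditional probability is therefore at most

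$$\sum_k\min\{\eta,\ Cu_k\tilde u_k/\alpha\}\le(C\eta/\alpha)^{1/2}\sum_k\sqrt{u_k\tilde u_k}\le(2N+1)(C\eta/\alpha)^{1/2}.$$

It is also at most one. By dominated convergence, $\sup_n\pi_n\to0$ as $\eta\to0$. Choosing first $\delta$ and then $\eta$, we make the contribution of the light levels less than any given positive number, uniformly in $n$.

*Step 3. Heavy levels.* There are at most $1/\eta$ of them. It suffices to show, for any sequence $k_n$, that the contribution of $A_n=S_{n,k_n}$ has nonpositive upper limit. Multiplying $\rho_n$ by $e^{k_n}$ leaves $Y_n$ unchanged, so we may assume $1\le|\mathbf d|<e$ on $A_n$.

By (3.6) and the Cauchy–Schwarz inequality, replacing $|\mathbf d'\mathbf x|$ by $(|\mathbf d'\mathbf x|-\delta)_+$ changes the contribution by at most $C(\delta+\theta(\sqrt\delta))^{1/2}$. Here $\delta>0$ is again arbitrary. After this replacement the contribution is $\int(g_n-\sqrt{J_0q_n})\,d\mu_n$, where $\mu_n$ is the law of $(\mathbf x,\mathbf x'\boldsymbol\beta)$ weighted by

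$$1_{A_n}\,1_{\{\mathbf x\in X\}}\,|\mathbf b'\mathbf x|\,(|\mathbf d'\mathbf x|-\delta)_+ .$$

This weight is bounded, and it is at most $C1_{S_n}(\mathbf d'\mathbf x)^2/\delta$. So all hypotheses of Lemma 3.2 are clear except the shift condition. That condition comes from averaging over directions, in the spirit of the velocity averaging lemmas of Golse *et al.* (1988).

The pair $(\mathbf b,\mathbf d)$ lies in a fixed compact set, on which $|\mathbf b'\mathbf x|(|\mathbf d'\mathbf x|-\delta)_+$ is Lipschitz uniformly in $\mathbf x\in X$. Partition that set into small cells. This approximates the weight uniformly by a sum of terms $w(\mathbf x)1_A(\boldsymbol\beta)$, where $w$ is bounded and the number of terms does not depend on $n$. It is enough to treat one such term.

For a Borel function $\chi$ with $|\chi|\le1$, put

$$Z_{\mathbf x}(\boldsymbol\beta)=\chi(\mathbf x,\mathbf x'\boldsymbol\beta+s)-\chi(\mathbf x,\mathbf x'\boldsymbol\beta).$$

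By the Cauchy–Schwarz inequality in $\boldsymbol\beta$,

$$\big|\mathrm E[w(\mathbf x)1_A(\boldsymbol\beta)Z_{\mathbf x}(\boldsymbol\beta)]\big|^2\le\mathrm E[w(\mathbf x)w(\tilde{\mathbf x})Z_{\mathbf x}(\boldsymbol\beta)Z_{\tilde{\mathbf x}}(\boldsymbol\beta)]. \tag{3.9}$$

Given nonparallel $\mathbf x$ and $\tilde{\mathbf x}$, let $\mathbf z$ be the shortest vector with $\mathbf x'\mathbf z=s$ and $\tilde{\mathbf x}'\mathbf z=0$. Then

$$Z_{\mathbf x}Z_{\tilde{\mathbf x}}=\Gamma(\boldsymbol\beta+\mathbf z)-\Gamma(\boldsymbol\beta),\qquad\Gamma(\boldsymbol\beta)=\chi(\mathbf x,\mathbf x'\boldsymbol\beta)Z_{\tilde{\mathbf x}}(\boldsymbol\beta).$$

Since $|\Gamma|\le2$, the average of this difference over the ball is at most

$$2\operatorname{vol}\big(B_{R_n}\triangle(B_{R_n}+\mathbf z)\big)/\operatorname{vol}(B_{R_n})$$

in absolute value, and this tends to zero. By dominated convergence, (3.9) tends to zero uniformly in $\chi$ and $A$. This is the shift condition. Lemma 3.2 now applies, and (3.7) follows.

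The lower bound in (3.2) is immediate from the first assertion. For the upper bound, use $\rho=\Phi(y-\mathbf x'\boldsymbol\beta)$, with $\Phi'$ a regular approximation of $\ell_0$. ∎

Repeated design points bring the gain back.

**THEOREM 3.2.** *Assume* (B1).

(i) *If $\mathbf x$ takes exactly $p$ values, then* (3.2) *holds with $J$ in place of $J_0$.*

(ii) *Suppose that $P(\mathbf x=\mathbf x_0)=\pi_0>0$ and $J/J_0>(\pi_0\mathbf x_0'\Sigma^{-1}\mathbf x_0)^{-1}$. Then, for some $v<1/J_0$ and some $\rho$ satisfying* (B2), *inequality* (3.1) *fails on a half-space.*

(iii) *Suppose that the first coordinate of $\mathbf x$ is $1$. Then the conclusions of Theorem* 3.1 *hold for every $f$ satisfying* (A1) *if and only if the law of $\mathbf x$ has no atoms.*

*Proof.* (i) Let the values $\mathbf x_j$ have probabilities $\pi_j$. They form a basis, so we may write $\mathbf c=\sum c_j\mathbf x_j$. With $t_j=\mathbf x_j'\boldsymbol\beta$, (3.3) gives $g(\mathbf x_j,t_j)>0$ and

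$$\mathbf c'V\mathbf c=\sum_j\frac{c_j^2\,q(\mathbf x_j,t_j)}{\pi_j\,g^2(\mathbf x_j,t_j)},\qquad\mathbf c'\Sigma^{-1}\mathbf c=\sum_j\frac{c_j^2}{\pi_j}.$$

The $t_j$ vary independently, so Theorem 2.2 applies to each term.

(ii) Choose $a$ and a regular $\varphi\in K_a$ with $\langle\varphi,\ell\rangle=1$ and

$$\|\varphi\|^2/\pi_0<\mathbf x_0'\Sigma^{-1}\mathbf x_0/J_0.$$

Since $\pi_0\mathbf x_0'\Sigma^{-1}\mathbf x_0\le1$, necessarily $a\ne0$. Use the tilted dispersion when $\mathbf x=\mathbf x_0$. Otherwise use $|y-\mathbf x'\boldsymbol\beta-m|$, where $m$ is the median of $f$. With $w=e^{-a\mathbf x_0'\boldsymbol\beta}$ and $\Sigma_1=\Sigma-\pi_0\mathbf x_0\mathbf x_0'$,

$$G=w\pi_0\mathbf x_0\mathbf x_0'+2f(m)\Sigma_1,\qquad Q=w^2\pi_0\|\varphi\|^2\mathbf x_0\mathbf x_0'+\Sigma_1.$$

For $\mathbf d=G^{-1}\mathbf x_0$, we have

$$\mathbf d'\mathbf x_0=w\pi_0(\mathbf d'\mathbf x_0)^2+2f(m)\mathbf d'\Sigma_1\mathbf d.$$

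Hence $2f(m)\mathbf d'\Sigma_1\mathbf d\le\mathbf d'\mathbf x_0\le1/(w\pi_0)$, and

$$\mathbf x_0'V\mathbf x_0=\mathbf d'Q\mathbf d\le\|\varphi\|^2/\pi_0+C/w.$$

The assertion follows on the half-space where $w$ exceeds a large constant.

(iii) With an intercept, each line through the origin contains at most one possible value of $\mathbf x$. If there are no atoms, Theorem 3.1 applies. If there is an atom, use (ii) and the densities of Section 4.2, for which $J/J_0$ is arbitrarily large. ∎

*Remark.* For designs covered by neither Theorem 3.1 nor Theorem 3.2(i), we have not determined the exact minimax variance.

## 4. SOME EXAMPLES

All densities in this section satisfy (A1), and none is log-concave. Thus $J_0<I$ in every case.

### 4.1. *Log-normal and inverse gamma errors.*

For the log-normal density with parameters $0$ and $\sigma^2$, we have $\ell(u)=z/(\sigma^2u)$, where $z=\sigma^2+\log u$. With $a=e^{\sigma^2}$,

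$$\sigma^2u^2(\ell'+a\ell)=1+z(e^z-1)>0.$$

For $f(u)\propto u^{-k}e^{-1/u}$ on $(0,\infty)$, with $k>1$, we have $\ell(u)=k/u-1/u^2$. With $a=k$,

$$u^3(\ell'+a\ell)=1+(ku-1)^2>0.$$

This family includes the Lévy density. By Theorem 2.3(iii), $J=I$ in both families. The maximum likelihood estimator of location minimizes the strictly convex function $\sum e^{-ay_i}\Phi(y_i-\beta)$ over $\beta<\min_iy_i$, where $\Phi'=e^{au}\ell$. Dispersions finite on the whole line come arbitrarily close to full efficiency.

### 4.2. *An arbitrarily large gain.*

Let $M\ge2$ and $\delta=e^{-M}/2$. With a normalizing constant $h$, put

$$f(u)=\begin{cases}h\exp(1-u-e^{-u}),&u\le0,\\ h\exp(-M(1-e^{-u})-\delta u),&u>0.\end{cases}$$

Then $e^u\ell(u)$ equals $e^u-1$ on the left and $M+\delta e^u$ on the right. So $\ell$ is a regular element of $K_1$, and a finite convex dispersion has $V(\beta)=1/I$ for every $\beta$.

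The left half-line has mass $h$ and contributes $2h$ to $I$. The right half-line has mass at least $he^{-M}/\delta=2h$, so $h\le1/3$. For $a=\kappa=0$, the curve in Theorem 2.3(ii) decreases convexly from $(0,0)$ to $(h,-h)$, and then increases concavely to $(1,0)$. Its convex minorant replaces the second part by a chord. Therefore

$$J_0=2h+\frac{h^2}{1-h}\le3h.$$

On the other hand,

$$I\ge\int_0^1\ell\,(-f')\,du\ge\frac Me\big(f(0)-f(1)\big)\ge\frac{Mh}4.$$

Thus every convex function of the residual has efficiency at most $12/M$, while a general convex dispersion is fully efficient.

### 4.3. *A symmetric normal mixture.*

A gain is possible even for symmetric errors. Let $f$ be the equal mixture of $N(0,1)$ and $N(m,1)$, and let $m\to\infty$. The two modes $u_1<u_2$ have equal height, and $u_1\to0$. For a nondecreasing $\varphi$, integration by parts gives $\int_{u_1}^{u_2}\varphi\ell f\le0$. Hence

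$$J_0\le\int_{\mathbb R\setminus[u_1,u_2]}\ell^2f\to\tfrac12.$$

Now take $a=m^{-1/2}$, $\theta>0$ and

$$\varphi(u)=e^{-au}(u-c)+\theta e^{-a(u-m)}(u-m)_+,$$

with $c$ chosen so that $\mathrm E\varphi=0$. Then $\varphi\in K_a$ and $c\to\theta/\sqrt{2\pi}$. For a standard normal $Z$, we have $\varphi(Z)\to Z-\theta/\sqrt{2\pi}$ and $\varphi(m+Z)\to\theta Z_+$ in mean square. It follows that

$$\langle\varphi,\ell\rangle\to\frac12\Big(1+\frac\theta2\Big),\qquad\|\varphi\|^2\to\frac12\Big(1+\frac{1+\pi}{2\pi}\theta^2\Big).$$

The choice $\theta=\pi/(1+\pi)$ gives

$$\liminf_{m\to\infty}J/J_0\ge1+\frac{\pi}{2(1+\pi)}>1.37.$$

### 4.4. *Cauchy errors.*

Here $J=J_0$ by Theorem 2.3(i), and Feng *et al.* (2024) found $J_0/I\approx0.878$. By Theorem 2.2, this is the best efficiency that any dispersion satisfying (A2) can guarantee on the whole line.

The length requirement in Theorem 2.2(i) cannot be omitted. We have $\ell(u)=2u/(1+u^2)$ and $\mathrm E_\beta\ell(y)=2\beta/(4+\beta^2)$. Hence

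$$\rho(y,\beta)=\log(4+\beta^2)-\beta\ell(y)$$

satisfies (A2) on $\Omega=(-2,2)$. Its variance is continuous in $\beta$, and $V(0)=2=1/I<1/J$.
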